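# Wideband Slope at Finite Payload: Many Peak-Limited Users on a Coherent Fast-Fading Channel

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study the multiple-access channel in which the number of users grows linearly with the blocklength and each user sends $k$ bits with per-user error probability $\epsilon$. The fading is independent across users and time and is known only to the receiver. Its law belongs to a sub-Gaussian class that contains Rayleigh fading and the Gaussian channel with random phase scrambling. Codewords have bounded energy and vanishing peak power, and are otherwise arbitrary.

For this model we determine the wideband slope exactly, for every $k$ and every $0<\epsilon<1-2^{-k}$. It equals $k\ln 2$ divided by the minimum mean-square error of the simplex code at the single-user minimum energy. In particular, multiuser interference cannot be cancelled perfectly at any positive user density.

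For $\epsilon<1/2$ the slope tends to $1/\epsilon$ as $k\to\infty$. For $\epsilon\le0.05$ the resulting affine law is asymptotically exact up to the spectral efficiency at which it meets the Shannon limit. The main new tool is an effective-bandwidth converse that holds for all codes in the model and all decoders. The fixed-$k$ result also uses the recent proof of the weak simplex conjecture.

**Index Terms**—Energy per bit, finite blocklength, many-user multiple access, per-user error probability, wideband slope.

## I. Introduction

### A. Background

Verdú [1] showed that the cost of limited bandwidth at low power is captured by one number, the wideband slope $S_0$. With the noise level set to $N_0=1$, the minimum energy per bit at spectral efficiency $R$ satisfies

$$10\log_{10}E_b^*(R)=10\log_{10}\ln 2+\frac{R}{S_0}10\log_{10}2+o(R).\tag{1}$$

Polyanskiy, Poor and Verdú [2] studied the minimum energy per bit $E_b^*(k,\epsilon)$ for sending $k$ bits with error probability $\epsilon$ over unlimited bandwidth. Yang, Collins, Durisi, Polyanskiy and Poor [3] joined these two results by means of their $\beta\beta$ bounds. For a single user, they proved that the minimum energy per bit is

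$$\ln2+\sqrt{\frac{2\ln 2}{k}}\,Q^{-1}(\epsilon)+\frac{\ln^22}{S_0}R+o\!\left(\frac1{\sqrt k}\right)+o(R).\tag{2}$$

Here $S_0=2$ for the additive white Gaussian noise (AWGN) channel, and $S_0=1$ for Rayleigh fading known to the receiver.

Two questions remain. First, the remainder $o(1/\sqrt k)$ prevents (2) from identifying a slope at any fixed payload. Second, devices that send short packets at low power usually share their band, and (2) describes such a network only if the band is divided among them.

The shared-band problem was formulated by Polyanskiy [4]. Achievability bounds for it [4]–[8] show an almost vertical curve of spectral efficiency versus energy per bit, an effect known as almost perfect interference cancellation. The converses in those works combine a single-user bound with Fano's inequality. At low user density only the single-user bound is active, and it does not depend on $R$. These converses therefore cannot distinguish a large slope from an infinite one.

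### B. The Wideband Slope of the Many-User Channel

We consider the complex channel

$$Y_t=\sum_{i=1}^K H_{it}X_{it}+Z_t,\qquad t=1,\dots,n,\tag{3}$$

where the $Z_t$ are i.i.d. $\mathcal{CN}(0,1)$. The coefficients $H_{it}$ are i.i.d., independent of the noise and the messages, and known to the receiver but not to the users. We assume throughout that

$$\mathbb E|H|^2=1,\qquad \mathbb E\,e^{2\operatorname{Re}(z^*H)}\le e^{|z|^2}\quad\text{for all }z\in\mathbb C.\tag{4}$$

Condition (4) implies $\mathbb EH=\mathbb EH^2=0$. It holds for Rayleigh fading. It also holds when $H$ is a uniform phase or a uniform QPSK symbol, in which case (3) is the AWGN channel with user-specific scrambling.

Each user has its own codebook of $M=2^k$ codewords. The messages $W_i$ are independent and uniform.

**Definition 1.** An energy $E$ is *achievable* for $(k,\epsilon,\mu)$ if there is a sequence of codes with $K/n\to\mu$ and

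$$\limsup_n\max\|x\|^2\le E,\qquad \lim_n\max\|x\|_\infty=0,\qquad \limsup_n\frac1K\sum_i\mathbb P[\hat W_i\ne W_i]\le\epsilon .$$

The maxima are over all codewords of all users. We let $E_b^*(k,\epsilon,R)$ be the infimum of $E/k$ over the energies achievable at $\mu=R/k$.

The average power of a user is $E/n$. The peak condition thus allows any peak-to-average power ratio that is $o(K)$.

Our first result (Theorem 3) is that, for every $k$ and $0<\epsilon<1-2^{-k}$, the wideband slope of $E_b^*(k,\epsilon,R)$ is

$$S_0(k,\epsilon)=\frac{k\ln2}{\operatorname{mmse}(E_1)}.\tag{5}$$

Here $E_1=kE_b^*(k,\epsilon)$, and $\operatorname{mmse}(E_1)$ is the minimum mean-square error in estimating a simplex codeword of energy $E_1$ over the AWGN channel.

Our second result (Theorem 4) concerns large payloads. Let $\epsilon\le0.05$, and let $R$ be at most the value at which the line below meets the Shannon line $\ln2+\frac12R\ln^22$. Then

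$$E_b^*(k,\epsilon,R)=\ln2+\sqrt{\frac{2\ln2}{k}}\,Q^{-1}(\epsilon)+\epsilon R\ln^22+o\!\left(\frac1{\sqrt k}\right).\tag{6}$$

On the Rayleigh channel, sharing the band therefore multiplies the bandwidth penalty in (2) by $\epsilon$, and no code satisfying Definition 1 does better.

### C. Method

Known analyses of random codes predict both formulas (see Section III). Our contribution is the converse, which must show that unresolved users act as noise on the others *however the codes are designed*. A designer might crowd some users into part of the band, protect part of each codeword more strongly, or silence some users.

We first show that, under any code, each user sees a single-user Gaussian channel with a reduced Gram matrix. We then bound the total reduction from below by the residual estimation errors. This leaves an optimization over single-user codes, which we solve in the two regimes above.

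### D. Notation

We write $L=\ln M$, $s=\sqrt{2L}$ and $\kappa=Q^{-1}(\epsilon)$. The standard normal density and distribution function are $\varphi$ and $\Phi=1-Q$. We set $\langle x,y\rangle=\sum_tx_t^*y_t$. The operations $x\odot y$ and $|x|^2$ act entrywise. The unit vectors of $\mathbb R^M$ are $\mathbf e_w$, and $\Pi$ is the orthogonal projection onto the vectors with zero sum. The symbol $o_P(1)$ denotes a term that tends to zero in probability.

## II. The Effective-Bandwidth Converse

Let $\mathsf A$ be a real positive semidefinite $M\times M$ matrix. Let $W$ be uniform on $\{1,\dots,M\}$, let $\xi\sim\mathcal N(0,2\mathsf A)$ be independent of $W$, and put

$$\ell_v=\xi_v+2\mathsf A_{vW}-\mathsf A_{vv},\qquad \pi_v=\frac{e^{\ell_v}}{\sum_we^{\ell_w}},\qquad \mathbf d=\mathbf e_W-\pi .\tag{7}$$

These are the log-likelihoods, the posterior and the estimation error of a single-user AWGN code with Gram matrix $\mathsf A_{vw}=\operatorname{Re}\langle x_v,x_w\rangle$. The optimal error probability is $\varepsilon(\mathsf A)=1-\mathbb E\max_v\pi_v$. It is continuous in $\mathsf A$. It is also nonincreasing in the semidefinite order, because adding Gram matrices amounts to appending channel uses.

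**Theorem 1.** *Assume (4), and let $E$ be achievable for $(k,\epsilon,\mu)$. Then there are random matrices $0\preceq\mathsf A\preceq\mathsf G$ with $\mathsf G_{ww}\le E$ for all $w$ and $\mathbb E\,\varepsilon(\mathsf A)\le\epsilon$ that have the following property. Given $(\mathsf G,\mathsf A)$, generate $(W,\xi,\mathbf d)$ by (7), and put $\Gamma=\mathsf G-\mathsf A$. Every function $\mathbf b=\mathbf b(\mathsf G,\mathsf A,W,\xi)\in\mathbb R^M$ taking at most $J$ values satisfies*

$$\mu\,\big(\mathbb E[\mathbf b^{\mathsf T}\mathsf A\mathbf d]\big)^2\le\big(1+\sqrt{\mu\ln J}\big)^2\,\mathbb E[\mathbf b^{\mathsf T}\Gamma\mathbf b].\tag{8}$$

The matrix $\mathsf G$ is the Gram matrix of a randomly chosen user, and $\Gamma$ is the part of it lost to interference.

The proof begins with a small perturbation. Let $\delta_n\to0$ be an upper bound on the peak power, with $\delta_n\ge1/n$.

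1. Multiply all codewords by $\sqrt\sigma$, where $\sigma$ is uniform on $[1,1+\sqrt{\delta_n}]$.
2. Order the users at random and delete the first $K_0$, where $K_0$ is uniform on $\{0,\dots,\lceil K\sqrt{\delta_n}\rceil-1\}$.
3. Call the next user the *tagged* user.

The original output can be simulated from the perturbed one. Hence the optimal error probability of the tagged user is at most the original per-user error probability. From now on, $Y$ is the perturbed output. All conditional expectations are also conditioned on the fading, the codebooks and the perturbation.

Let $W$, $H$ and $x_1,\dots,x_M$ be the message, the fading vector and the scaled codewords of the tagged user. Define

$$V_w=H\odot x_w,\quad N=Y-V_W,\quad \bar Z=\mathbb E[Z|N],\quad D=Z-\bar Z,\quad \Delta=\mathbb E[Z|Y]-Z.$$

For $p\in\mathbb C^n$, let $\mathsf G[p]_{vw}=\operatorname{Re}\sum_tp_tx_{vt}^*x_{wt}$. Set

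$$\mathsf G=\mathsf G[1],\quad \mathsf A=\mathsf G[|\bar Z|^2],\quad \xi_w=2\operatorname{Re}\langle V_w,\bar Z\rangle,\quad \zeta_w=2\operatorname{Re}\langle V_w,D\rangle.\tag{9}$$

Finally, let $\Gamma=\mathsf G-\mathsf A$, and compute $\pi$ and $\mathbf d$ from (7).

**Lemma 2.** *Consider codes that satisfy the energy and peak conditions of Definition 1. The codebooks may be random, provided that they are independent across users and of the channel. Every subsequence has a further subsequence along which $(\mathsf G,\mathsf A,W,\xi,\zeta)$ converges in distribution. In the limit, $0\preceq\mathsf A\preceq\mathsf G$ and $\mathsf G_{ww}\le E$. Given $(\mathsf G,\mathsf A)$, the limits of $W,\xi,\zeta$ are independent, and are uniform, $\mathcal N(0,2\mathsf A)$ and $\mathcal N(0,2\Gamma)$, respectively. Moreover:*

*(a) the posterior of $W$ given $Y$ equals $\pi+o_P(1)$;*

*(b) $2\operatorname{Re}\langle V_w,\Delta\rangle=2(\mathsf A\mathbf d)_w-\zeta_w+o_P(1)$ for every $w$;*

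*(c) $\mathsf G[|\Delta|^2]=\Gamma+o_P(1)$.*

*The left-hand sides of (b) and (c) are bounded in $L^2$.*

*Proof:* See Appendix I. ∎

*Proof of Theorem 1:* Take the limit given by Lemma 2. Part (a) yields $\mathbb E\,\varepsilon(\mathsf A)\le\epsilon$.

It suffices to prove (8) for randomized rules that choose among $J$ fixed vectors with probabilities continuous in $(\mathsf G,\mathsf A,W,\xi)$. Such rules approximate every measurable rule in $L^1$, and the integrands in (8) are bounded.

Apply the rule to each remaining user $j$ as if it were tagged, and call the result $\mathbf b_j$. Let $c_j=\sum_wb_{jw}x_{j,w}\in\mathbb C^n$, and put

$$B_t=\sum_jH_{jt}c_{jt},\qquad P_t=\sum_j|c_{jt}|^2 .$$

With the convention $0/0=0$, the Cauchy–Schwarz inequality gives

$$\big(\mathbb E\operatorname{Re}\langle B,\Delta\rangle\big)^2\le\mathbb E\Big[\sum_t\frac{|B_t|^2}{P_t}\Big]\;\mathbb E\Big[\sum_tP_t|\Delta_t|^2\Big].\tag{10}$$

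The tagged user is uniform among the $K(1-o(1))$ remaining users. In the limit, $\zeta$ has zero conditional mean given $\mathbf b$. Parts (b) and (c) of Lemma 2 therefore give

$$\frac1K\mathbb E\operatorname{Re}\langle B,\Delta\rangle\to\mathbb E[\mathbf b^{\mathsf T}\mathsf A\mathbf d],\qquad \frac1K\mathbb E\sum_tP_t|\Delta_t|^2\to\mathbb E[\mathbf b^{\mathsf T}\Gamma\mathbf b].$$

The vectors $\mathbf b_j$ depend on the fading, so we bound the remaining factor in (10) by a maximum over their at most $J^K$ joint values. For each fixed choice, the variables $B_t/\sqrt{P_t}$ are independent and obey the exponential bound in (4). If $g\sim\mathcal{CN}(0,1)$, then $e^{\theta|v|^2}=\mathbb E\,e^{2\sqrt\theta\operatorname{Re}(g^*v)}$. It follows that $\mathbb E\,e^{\theta|B_t|^2/P_t}\le1/(1-\theta)$ for $0<\theta<1$. By Jensen's inequality,

$$\mathbb E\max\sum_t\frac{|B_t|^2}{P_t}\le\frac{K\ln J-n\ln(1-\theta)}\theta\le\frac{K\ln J}\theta+\frac n{1-\theta}.$$

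The infimum over $\theta$ is $(\sqrt n+\sqrt{K\ln J})^2$. Substituting into (10) and dividing by $nK$ proves (8). ∎

## III. Relation to Existing Bounds

*1) Many-user converses [4]–[6]:* Dropping (8) from Theorem 1 leaves the single-user converse, which corresponds to $\Gamma=0$. Inequality (8) excludes $\Gamma=0$ at every $\mu>0$, unless the codes carry no information.

*2) Effective bandwidth [12]:* Tse and Hanly showed that, with random spreading and linear receivers, a set of users can be supported when their effective bandwidths sum to less than the dimension. Theorem 1 is a necessary condition of this type for coded users and optimal decoding. The posterior error $\mathbf d$ takes the place of the error of a linear filter.

*3) The decoupling principle:* Tanaka [13] and Guo and Verdú [14] used the replica method to reduce random CDMA to a single-user channel. Rigorous formulas for Gaussian matrices appear in [15], [16]. Hsieh, Rush and Venkataramanan [7] proved the corresponding achievability result for the many-user AWGN channel. Expanding their state evolution at small $\mu$ gives the value (5). These works evaluate particular ensembles, whereas Theorem 1 applies to arbitrary codebooks and power profiles. The proof of Lemma 2 combines two known devices: small perturbations that remove posterior correlations [16], [18], and the two-copy argument for Gaussianity of random projections [15], [17].

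*4) The $\beta\beta$ bounds [3]:* Following [3], we compare the output distribution with that of pure noise (Lemma 5). In [3] this comparison produces the bandwidth penalty directly. Here it shows how much energy a failed user leaves uncancelled, and (8) converts that energy into the penalty.

## IV. Wideband Slope at Finite Payload

### A. The Single-User Limit

The simplex code of energy $E$ has Gram matrix $\Sigma_E=\frac{M}{M-1}E\,\Pi$. We use the following result, formerly the weak simplex conjecture.

**Simplex theorem** (Mulgund [10]; equality case in Su, Yang, Xu and I [11]). *For every $E>0$, the matrix $\Sigma_E$ is the unique minimizer of $\varepsilon$ among positive semidefinite matrices whose diagonal entries all equal $E$.*

The same holds among matrices with diagonal entries at most $E$. Indeed, raising the diagonal entries to $E$ cannot increase $\varepsilon$. A minimizer must therefore be $\Sigma_E$ minus a nonnegative diagonal matrix. The entries of $\Sigma_E$ sum to zero, so positive semidefiniteness forces that diagonal matrix to vanish.

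The simplex is a translate of the orthogonal code of energy $EM/(M-1)$. Let $Z_*$ be the maximum of $M-1$ independent standard normal variables. Then

$$\epsilon_1(E):=\varepsilon(\Sigma_E)=\mathbb E\,Q\Big(\sqrt{2EM/(M-1)}-Z_*\Big).\tag{11}$$

In particular, $\epsilon_1'<0$. The single-user minimum energy $E_1=kE_b^*(k,\epsilon)$ solves $\epsilon_1(E_1)=\epsilon$. Since $\mathbb E\|\pi\|^2=\mathbb E\pi_W$,

$$\operatorname{mmse}(E):=\mathbb E[\mathbf d^{\mathsf T}\Sigma_E\mathbf d]=\frac M{M-1}E\,(1-\mathbb E\pi_W).\tag{12}$$

As $k\to\infty$, we have $Z_*-s\to0$ in probability. For every sequence $E=E_1+o(s)$, it follows that

$$E_1=L+\kappa s+o(s),\qquad s\,\epsilon_1'(E)\to-\varphi(\kappa),\qquad \operatorname{mmse}(E)/L\to\epsilon.\tag{13}$$

To check the last limit, note first that $\mathbb E\pi_W\le1-\epsilon_1(E)$. In the orthogonal representation, $\sum_{v\ne W}e^{\ell_v}$ has mean $M-1$. Also $\ell_W=L+s(\kappa+u)+o_P(s)$, with $u$ standard normal. Thus $\pi_W\to1$ in probability on $\{u>-\kappa\}$.

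### B. Fixed Payload

**Theorem 3.** *Consider the channel (3)–(4) with the codes of Definition 1. Fix $k\ge1$ and $0<\epsilon<1-2^{-k}$. As $R\to0$,*

$$E_b^*(k,\epsilon,R)=E_b^*(k,\epsilon)\Big(1+\frac Rk\operatorname{mmse}(E_1)\Big)+o(R).\tag{14}$$

*Equivalently, with $S_0(k,\epsilon)$ given by (5),*

$$10\log_{10}E_b^*(k,\epsilon,R)=10\log_{10}E_b^*(k,\epsilon)+\frac R{S_0(k,\epsilon)}10\log_{10}2+o(R).$$

*Proof:* See Appendix II. ∎

Formula (14) has a simple interpretation. After the best soft cancellation, each user leaves behind energy $\operatorname{mmse}(E_1)$. These residues raise the noise level by the factor $1+\mu\operatorname{mmse}(E_1)$. The theorem says that no design avoids this cost to first order in $\mu$.

*Remark 1:* The function $E_b^*(k,\epsilon,R)$ is nondecreasing in $R$. By (14), it exceeds the single-user limit at every $R>0$.

*Remark 2:* The slope is the same for all fading laws that satisfy (4). By contrast, the single-user slope depends on $\mathbb E|H|^4$ [1].

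*Remark 3:* Neither the peak condition nor the randomness of the fading can simply be dropped. If $|H|=1$ and peaks are unrestricted, time division is lossless for $\mu\le1/M$. If $H\equiv1$, frequency division is lossless in the same range. The slope is then infinite. For $k=1$ this is noted in [9].

### C. Large Payload

Define

$$R_{\max}(k,\epsilon)=\frac{\sqrt{2\ln2/k}\;Q^{-1}(\epsilon)}{(1/2-\epsilon)\ln^22}.\tag{15}$$

At this spectral efficiency, the leading terms of (6) equal $\ln2+\frac12R\ln^22$.

**Theorem 4.** *Consider the channel (3)–(4) with the codes of Definition 1. Fix $\epsilon$, let $k\to\infty$, and let $R=R_k>0$. Assume that either*

*(i) $0<\epsilon<1/2$ and $R\sqrt k\to0$, or*

*(ii) $0<\epsilon\le0.05$ and $R\le R_{\max}(k,\epsilon)$.*

*Then*

$$E_b^*(k,\epsilon,R)=E_b^*(k,\epsilon)+\epsilon R\ln^22+o(R).\tag{16}$$

*Proof:* See Appendix III. ∎

Combining (16) with (13) gives (6). Expansion (16) is the stronger statement, because its remainder is $o(R)$ however fast $R$ vanishes.

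As an illustration, take $k=2000$ and $\epsilon=10^{-3}$, so that $R_{\max}\approx0.34$. At this spectral efficiency, the leading bandwidth term in (16) is about $0.001$ dB. The single-user Rayleigh slope $S_0=1$ gives about $1$ dB.

## V. Concluding Remarks

For peak-limited users on the channel (3)–(4), we have found the wideband slope at every payload. For large payloads and $\epsilon\le0.05$, we have also found the energy–bandwidth tradeoff up to the Shannon line. Both results follow from Theorem 1, which reduces the many-user converse to a constrained single-user problem.

We have not determined the limit above $R_{\max}$, where silencing users or layering their codewords may help. Our proofs also do not cover quasi-static fading or the AWGN channel without scrambling, because Lemma 2 needs fading that is independent across time.

## Appendix I: Proof of Lemma 2

Here $k$, $E$ and $\mu$ are fixed, and $n\to\infty$. Let $\omega_t$ be twice the largest power that the tagged user's codewords have at time $t$ before scaling. Then $|x_{vt}^*x_{wt}|\le\omega_t\le2\delta_n$ and $\sum_t\omega_t=O(1)$.

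The variables $\bar Z_t$, $D_t$ and $\Delta_t$ have uniformly bounded fourth moments. Also, $\mathbb E|\langle V_w,\Delta\rangle|^2\le\mathbb E|\langle V_w,Z\rangle|^2=O(1)$, because the receiver knows $V_w$. These facts give the stated $L^2$ bounds.

### A. Two Consequences of the Perturbation

Write $N=\sqrt\sigma S+Z$, and let $C=\mathbb E[DD^{\mathsf H}|N]=\sigma\operatorname{Cov}(S|N)$. For a real vector observed in standard Gaussian noise at signal-to-noise ratio $\sigma$, the posterior covariance satisfies $\frac{d}{d\sigma}\mathbb E[\operatorname{Cov}]=-\mathbb E[\operatorname{Cov}^2]$ [19]. Applying this to real and imaginary parts gives

$$-\frac d{d\sigma}\mathbb E\operatorname{Var}(S_t|N)\ge\mathbb E\sum_{t'}|\operatorname{Cov}(S_t,S_{t'}|N)|^2 .$$

At $\sigma=1$ we have $\mathbb E\operatorname{Var}(S_t|N)\le1$. Averaging over $\sigma$, we obtain

$$\mathbb E\sum_{t,t'}\omega_t\omega_{t'}|C_{tt'}|^2=O(\sqrt{\delta_n}).\tag{17}$$

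Next, $\Delta+D=\mathbb E[Z|Y]-\mathbb E[Z|Y,W]$. So $\mathbb E\|\Delta+D\|^2$ is the decrease in the mean-square error for $Z$ when one more user is deleted. Summed over the values of $K_0$, these decreases telescope to at most $n$. Therefore

$$\mathbb E\sum_t\omega_t|\Delta_t+D_t|^2\le\frac{2\delta_n\,n}{K\sqrt{\delta_n}}\to0.\tag{18}$$

### B. The Gaussian Limit

Let $D'$ be a conditionally independent copy of $D$ given $N$, and define $\zeta'$ from $D'$ as in (9). By (17), $\mathsf G[D\odot D'^*]=o_P(1)$.

Each entry of $\mathsf G[\bar Z\odot D^*]$ has zero conditional mean. Its conditional variance is at most

$$\sum_{t,t'}\omega_t\omega_{t'}|\bar Z_t\bar Z_{t'}C_{tt'}|\le\Big(\sum_t\omega_t|\bar Z_t|^2\Big)\Big(\sum_{t,t'}\omega_t\omega_{t'}|C_{tt'}|^2\Big)^{1/2}=o_P(1).$$

Since $\sum_t\omega_t^2\to0$, we also have $\mathsf G[|Z|^2]=\mathsf G+o_P(1)$. Expanding $Z=\bar Z+D$ now gives $\mathsf G[|D|^2]=\Gamma+o_P(1)$. Together with (18), this proves (c). It also shows that every limit of $\Gamma$ is positive semidefinite.

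The pair $(W,H)$ is independent of $(\bar Z,D,D')$ and of the codewords. Given the latter, $(\xi,\zeta,\zeta')$ is a sum of independent linear functions of the $H_t$. The largest coefficient is $o_P(1)$, because

$$\mathbb E\sum_t\omega_t^2\big(|\bar Z_t|^4+|D_t|^4+|D'_t|^4\big)\to0 .$$

Since $\mathbb EH^2=0$, the conditional covariance is $2\operatorname{diag}(\mathsf A,\Gamma,\Gamma)+o_P(1)$. The pair $(\mathsf G,\mathsf A)$ is tight, so Lindeberg's theorem gives the asserted convergence, jointly with $\zeta'$.

Let $\phi$ be bounded and continuous. Let $\bar\phi$ be its mean under $\mathcal N(0,2\Gamma_+)$, where $\Gamma_+$ is the positive part of $\Gamma$. The joint convergence implies

$$\mathbb E\big(\mathbb E[\phi(\zeta)|N]-\bar\phi\big)^2=\mathbb E\big[(\phi(\zeta)-\bar\phi)(\phi(\zeta')-\bar\phi)\big]\to0 .$$

For $\alpha\in\mathbb R^M$, put $V_\alpha=\sum_w\alpha_wV_w$. Then

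$$\mathbb E[e^{\alpha^{\mathsf T}\zeta}|N]=e^{-\alpha^{\mathsf T}\xi}\,\mathbb E[e^{2\operatorname{Re}\langle V_\alpha,Z\rangle}|N].$$

This is tight for every $\alpha$, because the last factor has mean $e^{\|V_\alpha\|^2}$ given the fading. We may therefore pass, by truncation, from bounded $\phi$ to functions of exponential growth:

$$\mathbb E[e^{\alpha^{\mathsf T}\zeta}|N]=e^{\alpha^{\mathsf T}\Gamma\alpha}+o_P(1),\qquad \frac{\mathbb E[\zeta e^{\alpha^{\mathsf T}\zeta}|N]}{\mathbb E[e^{\alpha^{\mathsf T}\zeta}|N]}=2\Gamma\alpha+o_P(1).\tag{19}$$

### C. Proof of (a) and (b)

We have $\operatorname{Re}\langle V_v,V_w\rangle=\mathsf G_{vw}+o_P(1)$. Fix a candidate message $v$, and let $\alpha=\mathbf e_v-\mathbf e_W$. Let $p_N$ be the density of $N$. By (19), the likelihood ratio of $v$ against $W$ is

$$\frac{p_N(N-V_\alpha)}{p_N(N)}=\mathbb E\big[e^{2\operatorname{Re}\langle V_\alpha,Z\rangle-\|V_\alpha\|^2}\,\big|\,N,W\big]=e^{\alpha^{\mathsf T}\xi-\alpha^{\mathsf T}\mathsf A\alpha+o_P(1)} .$$

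The exponent equals $\ell_v-\ell_W+o_P(1)$, which proves (a).

Under hypothesis $v$, the posterior law of the noise is that of $Z'-V_\alpha$. Here $Z'$ has the law of $Z$ given $N$, tilted by $e^{2\operatorname{Re}\langle V_\alpha,Z'\rangle}$. Using (19) and averaging over $v$, we find

$$2\operatorname{Re}\langle V_w,\mathbb E[Z|Y]\rangle=\xi_w+2\big((\Gamma-\mathsf G)(\pi-\mathbf e_W)\big)_w+o_P(1).$$

Subtracting $2\operatorname{Re}\langle V_w,Z\rangle=\xi_w+\zeta_w$ proves (b). ∎

## Appendix II: Proof of Theorem 3

Write $m_1=\operatorname{mmse}(E_1)$, and fix $\eta\in(0,1)$.

### A. Achievability

Give each user the constant-envelope codewords $x_{wt}=\sqrt{E/n}\,\nu_t^{\,w}$. The $\nu_t$ are independent across time and users, and are uniform on the $M$th roots of unity other than $1$. The mean Gram matrix is $\Sigma_E$. Perturb the system as in Section II.

The vector $\bar Z$ is independent of the tagged user's codebook. By the law of large numbers, $\mathsf G\to\Sigma_E$ and $\mathsf A=n^{-1}\|\bar Z\|^2\Sigma_E+o_P(1)$. Every limit in Lemma 2 thus has the form $\mathsf A=(1-c)\Sigma_E$ for a random $c\ge0$. Moreover,

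$$\|\bar Z\|^2=\mathbb E\big[\|Z\|^2-\|D\|^2\,\big|\,N\big]\ge\mathbb E\big[\|Z\|^2-\sigma\|S\|^2\,\big|\,N\big].$$

Since $\|Z\|^2/n\to1$ and $\sigma\|S\|^2/n\to\mu E$ in $L^1$, we get $c\le\mu E$.

The codewords have constant envelope, so Lemma 2(c) gives $\mathbb E\|\Delta\|^2/n\to\mathbb Ec$. On the other hand,

$$\Delta=\sum_jH_j\odot\big(X_j-\mathbb E[X_j|Y]\big).$$

Take the inner product of this identity with $\Delta$. Lemma 2(a) and (b) then give $\mathbb E\|\Delta\|^2/K\to\mathbb E[\mathbf d^{\mathsf T}\mathsf A\mathbf d]$. Hence every limit point of the per-user error probability has the form

$$\mathbb E\,\epsilon_1((1-c)E),\qquad 0\le c\le\mu E,\qquad \mathbb Ec=\mu\,\mathbb E\operatorname{mmse}((1-c)E).\tag{20}$$

Take $E=E_1(1+(1+\eta)\mu m_1)$. As $\mu\to0$, the error probability in (20) is

$$\epsilon+\epsilon_1'(E_1)\,\eta\mu E_1m_1+o(\mu)<\epsilon .$$

The perturbed system has $K(1-o(1))$ users and energy $E+o(1)$. Fixing a good realization of the codebooks and of the perturbation shows that $E$ is achievable for all small $\mu$.

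### B. Converse

Let $\tau_0=(1-\eta)\mu E_1m_1$. Suppose that $E=E_1+\tau_0$ is achievable along a sequence $\mu\to0$, and take $(\mathsf G,\mathsf A)$ from Theorem 1. We have $\varepsilon(\mathsf A)\ge\epsilon_1(E)\to\epsilon$ and $\mathbb E\,\varepsilon(\mathsf A)\le\epsilon$. Compactness and uniqueness of the simplex then imply that $\mathsf A\to\Sigma_{E_1}$ in probability.

By continuity, permutation symmetry and (12),

$$\mathbb E[\mathbf d\mathbf d^{\mathsf T}|\mathsf G,\mathsf A]=\frac{m_1}{ME_1}\Pi+o_P(1).$$

Let $x=\operatorname{tr}(\Pi\Gamma)/(M\tau_0)$ and $p=\mathbb P[x\le2]$. Let $\tilde{\mathbf d}$ be $\mathbf d$ rounded to a $\mu$-net in the range of $\Pi$, and take $\mathbf b=\mathbb 1\{x\le2\}\tilde{\mathbf d}$. Then $\ln J=O(\ln(1/\mu))$, and

$$\mathbb E[\mathbf b^{\mathsf T}\mathsf A\mathbf d]=m_1p+o(1),\qquad \mathbb E[\mathbf b^{\mathsf T}\Gamma\mathbf b]=\frac{m_1\tau_0}{E_1}\big(\mathbb E[x\mathbb 1\{x\le2\}]+o(1)\big).$$

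Thus (8) gives $p^2\le(1-\eta)\mathbb E[x\mathbb 1\{x\le2\}]+o(1)$. Consequently,

$$\mathbb E\min\{x,2\}\ge\frac{p^2}{1-\eta}+2(1-p)-o(1)\ge1+\eta-o(1).\tag{21}$$

We now restore part of the lost Gram matrix. Put $\mathsf A'=\mathsf A+\min\{1,2/x\}\Gamma$. Its diagonal entries are at most $E$.

The function $\varepsilon$ depends only on $\Pi\mathsf A\Pi$. Near $\Sigma_{E_1}$ it is continuously differentiable, since $1-\varepsilon$ is then an average of orthant probabilities of nondegenerate Gaussian vectors. By symmetry, its derivative at $\Sigma_{E_1}$ in direction $\Gamma$ is a multiple of $\operatorname{tr}(\Pi\Gamma)$. Evaluating in the direction $\Sigma_{E_1}$ shows that the multiple is $\epsilon_1'(E_1)/M$.

Use this derivative when $\mathsf A$ is near $\Sigma_{E_1}$, and use $\varepsilon(\mathsf A')\le\varepsilon(\mathsf A)$ otherwise. Then (21) gives

$$\mathbb E\,\varepsilon(\mathsf A')\le\epsilon-|\epsilon_1'(E_1)|\,\tau_0\,(1+\eta-o(1)).$$

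The simplex theorem, however, gives

$$\varepsilon(\mathsf A')\ge\epsilon_1(E)=\epsilon-|\epsilon_1'(E_1)|\,\tau_0\,(1+o(1)).$$

This is a contradiction. Since $\eta$ was arbitrary, (14) follows. ∎

## Appendix III: Proof of Theorem 4

We must show that the minimum energy is $E_1+(1+o(1))\epsilon\mu L^2$. Let $r=\mu L^2/s$. Condition (i) says that $r\to0$, and $R\le R_{\max}$ is equivalent to $r\le2\kappa/(1-2\epsilon)$. By passing to subsequences, we may assume that $r\to r_0$. Fix $\eta\in(0,1)$.

### A. Achievability

Let $E=E_1+(1+\eta)\epsilon\mu L^2$.

*Case $r_0=0$.* Use the codes leading to (20). Here $cE\le\mu E^2=o(s)$. By (13), $\mathbb Ec=\mu L(\epsilon+o(1))$, and the error probability is

$$\epsilon-\frac{\varphi(\kappa)}{s}(\eta+o(1))\,\epsilon\mu L^2<\epsilon .$$

*Case $r_0>0$.* Now $E=L+as+o(s)$, where $a=\kappa+(1+\eta)\epsilon r_0>r_0/2$. Draw all codeword entries independently from $\mathcal{CN}(0,E/n)$. With probability tending to one, all energies are $E+o(1)$ and all peak powers are $O(n^{-1}\ln n)$. The decoder samples from the posterior. As in [4], [5], we classify message vectors by their error sets.

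For a set $U$ of users, let $T_U$ be their total received signal, and let $p_t=\frac En\sum_{i\in U}|H_{it}|^2$. Let $q_U$ be the Gaussian density with mean $T_{U^c}$ and independent coordinates of variances $1+p_t$. With $W$ denoting the whole message vector, put

$$F(U)=|U|L+\ln\frac{q_U(Y)}{p(Y|W)} .$$

Let $\Lambda_U$ be the sum of $p(Y|w)/p(Y|W)$ over the vectors $w$ that differ from $W$ exactly on $U$. Let $\Lambda=\sum_U\Lambda_U$.

Averaging over the unsent codewords gives $\mathbb E[\Lambda_Ue^{-F(U)}]\le1$. Also, $M^{-|U|}\Lambda\,p(Y|W)$ is at least the density of $Y$ given $W_{U^c}$, the fading and the codebooks. Hence $\mathbb E[e^{F(U)}/\Lambda]\le1$. By Markov's inequality, with probability at least $1-2(2/e)^K$,

$$\frac{\Lambda_U}\Lambda\le\exp\Big(F(U)-\max_{U'}F(U')+2K\Big)\quad\text{for all }U.\tag{22}$$

Direct computation gives

$$F(U)=|U|L-2\operatorname{Re}\langle T_U,Z\rangle-\sum_t\ln(1+p_t)+\sum_t\Big(\frac{p_t|Z_t+T_{U,t}|^2}{1+p_t}-|T_{U,t}|^2\Big).$$

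We estimate the three random terms uniformly in $U$.

- **The last sum.** Given the fading, both quantities in parentheses are exponential with mean $p_t$, and each family is independent over $t$. With probability tending to one, $p_t\le2\mu E$ for all $t$ and $U$. Bernstein's inequality and a union bound show that the sum is $O(KE\sqrt\mu)=o(Ks)$.
- **The logarithms.** The matrix with entries $|H_{it}|^2-1$ has operator norm $O_P(n^{3/4})$, by its fourth trace moment. Hence $\sum_t\big|p_t-E|U|/n\big|=o_P(n)$. It follows that $\sum_t\ln(1+p_t)=E|U|-E^2|U|^2/(2n)+O(K)$.
- **The inner product.** Given $Z$ and the fading, the variables $2\operatorname{Re}\langle T_{\{i\}},Z\rangle$ are independent centered Gaussians. Their variances tend to $2E$. Let $G_i$ be their standardized versions.

With $\lambda=|U|/K$, we conclude that

$$\frac{F(U)}{Ks}=-a\lambda-\frac1K\sum_{i\in U}G_i+\frac{r_0\lambda^2}2+o(1).$$

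The remainder is smaller than any given constant for all large $k$, with probability tending to one as $n\to\infty$. The maximum over sets of relative size $\lambda$ therefore converges, uniformly in $\lambda$, to

$$\Psi(\lambda)=\varphi(Q^{-1}(\lambda))-a\lambda+r_0\lambda^2/2 .$$

For $\lambda<1/2$, we have $\Psi(\lambda)-\Psi(1-\lambda)=(1-2\lambda)(a-r_0/2)>0$. On $(0,1/2]$, the derivative $\Psi'(\lambda)=Q^{-1}(\lambda)-a+r_0\lambda$ is convex. It is positive near $0$ and negative at both $\epsilon$ and $1/2$. So $\Psi$ has a unique maximizer $\lambda^*$, and $\lambda^*<\epsilon$.

By (22), for all large $k$, the posterior probability of the error sets with $\lambda>(\lambda^*+\epsilon)/2$ vanishes as $n\to\infty$. Hence $E$ is achievable.

### B. A Single-User Lemma

Let $E=L+as+o(s)$, where $a$ may depend on $k$ and has a positive limit. Let $\mathsf A$ be any random Gram matrix with $\mathsf A_{ww}\le E$ and $\mathbb E\,\varepsilon(\mathsf A)\le\epsilon$.

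Realize (7) by the real channel $y=\mathbf a_W+z$, where $\langle\mathbf a_v,\mathbf a_w\rangle=2\mathsf A_{vw}$ and $z$ is standard Gaussian. Let $u$ be the coordinate of $z$ along $\mathbf a_W$, or along any direction if $\mathbf a_W=0$. Let $\mathcal H$ be generated by $\mathsf A$, $W$ and the other coordinates of $z$.

Given $\mathcal H$, the function $\psi(u)=-\ln\pi_W$ is convex. Thus $I=\{u:\psi(u)\le\sqrt s\}$ is an interval. Define

$$u_0=\inf I,\qquad f=\mathbb P[u\notin I|\mathcal H],\qquad \tau=E-\mathsf A_{WW},$$

$$\hat\tau=\min\{\tau/s,a\},\qquad q=Q(a-\hat\tau),\qquad \mathcal A=\{f<1/2,\ \tau\le as\}.$$

Roughly, $f$ is the actual failure probability, and $q$ is the failure probability forced by the lack of energy.

**Lemma 5.** *As $k\to\infty$, the following hold.*

*(a) $\mathbb Ef\le\epsilon+o(1)$ and $\mathbb P[u\in I,\ u<\hat\tau-a]\to0$. In particular, $\mathbb E(q-f)_+\to0$.*

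*(b) There is a variable $\vartheta\ge0$ with $\mathbb E\vartheta\to0$ such that, on $\mathcal A$,*

$$\mathbb E\big[(\mathsf A\mathbf d)_W\mathbb 1\{u<u_0\}\,\big|\,\mathcal H\big]\ge L(q-\vartheta).$$

*Proof:* A decoder is correct while $\pi_W<e^{-\sqrt s}$ with probability at most $e^{-\sqrt s}$. Hence $\mathbb Ef\le\epsilon+e^{-\sqrt s}$.

Let $P_Y$ be the output density given $\mathsf A$, and let $Q_Y$ be the noise density. The pointwise golden formula reads

$$\psi=L-\ell_W+\ln\frac{P_Y(y)}{Q_Y(y)} .$$

The last term is below $-x$ with probability at most $e^{-x}$. Put $\rho=\|\mathbf a_W\|$ and $\hat\rho=\sqrt{2E-2s\hat\tau}$. Then $\rho\le\hat\rho=s(1+o(1))$. By convexity in $\rho$,

$$\ell_W=\rho u+\frac{\rho^2}2\le\max\Big\{0,\ \hat\rho u+\frac{\hat\rho^2}2\Big\}\le\hat\rho u+\frac{\hat\rho^2+u^2}2 .$$

It follows that

$$\psi\ge s(\hat\tau-a-u-\vartheta_0)\tag{23}$$

for some $\vartheta_0\ge0$ with $\mathbb E\vartheta_0^2\to0$. This proves (a).

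On $\mathcal A$, the interval $I$ contains $0$, so $\psi\le\sqrt s$ on $[u_0,0]$. Differentiation gives $(\mathsf A\mathbf d)_W=-\rho\psi'(u)/2$. Integration by parts gives

$$\int_{-\infty}^{u_0}(-\psi')\varphi\,du\ge\int_{-\infty}^0\psi(u)|u|\varphi(u)\,du-\sqrt s .$$

This inequality also holds when $u_0=-\infty$. Now use (23), the bound $\psi\ge0$, and the identity

$$\int_{-\infty}^0(\hat\tau-a-u)_+|u|\varphi(u)\,du=\Phi(\hat\tau-a)=q .$$

Since $\rho s/2=L(1+o(1))$ uniformly on $\mathcal A$, part (b) follows. ∎

### C. Converse

Let $\tau_0=(1-\eta)\epsilon\mu L^2$, and suppose that $E=E_1+\tau_0$ is achievable along a subsequence. Take $(\mathsf G,\mathsf A)$ from Theorem 1. Apply Lemma 5 with $a=\kappa+\tau_0/s$, and put $x=\tau/\tau_0$.

Let $g=g(x)$ satisfy $0\le g\le2$ and $g^2x\le2$. In (8), take

$$\mathbf b=g\,\mathbb 1_{\mathcal A}\,\mathbb 1\{u<u_0\}\,\mathbf e_W,$$

with $g$ rounded down to a multiple of $1/k$. Then $\mu\ln J=O(\mu L)\to0$. We also have $\Gamma_{WW}\le\tau$ and $\mathbb P[u<u_0|\mathcal H]\le f$. Writing $p=\mathbb E[gq\mathbb 1_{\mathcal A}]$, we obtain from (8) and Lemma 5(b) that

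$$p^2\le(1-\eta)\epsilon\,\mathbb E[g^2xf\mathbb 1_{\mathcal A}]+o(1).$$

Since $2p-p^2/c\le c$ for every $c>0$,

$$\mathbb E\big[(2gq-g^2xf)\mathbb 1_{\mathcal A}\big]\le(1-\eta)\epsilon+o(1).\tag{24}$$

*Case $r_0>0$.* Here condition (ii) holds. Set $\beta=(1-\eta)r\varphi(\kappa)$, which is bounded away from zero. The function $\kappa\varphi(\kappa)$ decreases for $\kappa\ge1$, and $\epsilon\le0.05$ implies $\kappa\ge1.64$. Therefore

$$\beta\le\frac{2\kappa\varphi(\kappa)}{1-2\epsilon}<0.4 .$$

Choose $g=\min\{3/2,1/x\}$, and let $f_+=\max\{f,q\}$. We claim that, pointwise,

$$(1-\beta)f_++\beta\,(2gq-g^2xf_+)\mathbb 1_{\mathcal A}\ge\epsilon.\tag{25}$$

Off $\mathcal A$, we have $f_+\ge1/2$, and (25) holds. On $\mathcal A$, the coefficient of $f_+$ is at least $1-5\beta/2\ge0$, so we may replace $f_+$ by $q$. Convexity of $Q$ on $[0,\infty)$ gives

$$q=Q\big(\kappa+(1-x)\tau_0/s\big)\ge\epsilon(1-\beta+\beta x).$$

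It remains to check that

$$(1-\beta+\beta x)\big(1-\beta+\beta(2g-g^2x)\big)\ge1 .$$

For $x\ge2/3$, we have $2g-g^2x=1/x$, and this is the Cauchy–Schwarz inequality. On $[0,2/3]$, the product is concave in $x$, and at $x=0$ it equals $(1-\beta)(1+2\beta)\ge1$. This proves (25).

Take expectations in (25). By Lemma 5(a) and (24), we get $\epsilon\le\epsilon-\beta\eta\epsilon+o(1)$, a contradiction.

*Case $r_0=0$.* Now $a\to\kappa$, so $q\ge\epsilon-o(1)$. Lemma 5(a) then forces

$$q\to\epsilon,\qquad f\to\epsilon,\qquad \tau/s\to0,\qquad u_0\to-\kappa\tag{26}$$

in probability, and $\mathbb P(\mathcal A)\to1$. For the last limit in (26), use $\Phi(u_0)\le f$ and the inclusion $[u_0,0]\subset I$ on $\mathcal A$. With $g=\mathbb 1\{x\le2\}$, inequality (24) becomes

$$\mathbb E\min\{x,2\}\ge1+\eta-o(1).\tag{27}$$

As in Appendix II, we restore lost energy. For $0<\theta\le1$, let

$$\mathsf A^\theta=\mathsf A+\theta\operatorname{diag}(\gamma_w),\qquad \gamma_w=\min\{E-\mathsf A_{ww},2\tau_0\}+\tau_0/k .$$

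This matrix is nonsingular, and its diagonal entries are at most $E+\tau_0/k$. For the code $\mathsf A^\theta$, define

$$F_w(y)=\mathbb P\Big[\max_{v\ne w}\ell_v-\ell_w\le y\,\Big|\,\mathsf A,\ W=w\Big].$$

Given $\mathsf A$, the success probability is $M^{-1}\mathbb E\max_ve^{\xi_v-\mathsf A^\theta_{vv}}$. Increasing the $w$th diagonal entry acts on the $w$th exponent through the generator $\partial_w^2-\partial_w$. In the sense of distributions,

$$(\partial_w^2-\partial_w)\max_ve^{y_v}=e^{y_w}\,\delta\Big(y_w-\max_{v\ne w}y_v\Big).$$

The factor $e^{y_w}$ changes the law from pure noise to that under message $w$. Hence

$$-\frac d{d\theta}\varepsilon(\mathsf A^\theta)=\frac1M\sum_w\gamma_wF_w'(0).\tag{28}$$

We now bound $F_W'(0)$ from below for fixed $\theta$. Since $\mathbb E\,\varepsilon(\mathsf A^\theta)\le\epsilon$, the limits (26) also hold for $\mathsf A^\theta$. They give $F_W(0)\le1-\epsilon+o_P(1)$. As $\mathbb EF_W(0)\ge1-\epsilon$, we get $F_W(0)\to\Phi(\kappa)$ in probability.

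By (26), with probability tending to one, either $u\in I$ or $u<u_0$. In the second case, split the sum $e^{\psi(u)}=\sum_ve^{\ell_v-\ell_W}$ into two parts.

- Consider the terms with $\mathsf A^\theta_{vW}<-L^{3/4}$. The conditional mean of $e^{\ell_v}$ is $e^{2\mathsf A^\theta_{vW}}$, and $\ell_W=L+O_P(s)$. So these terms sum to $o_P(1)$.
- For each remaining term, the slope of $\ell_v-\ell_W$ in $u$ is at least $-s(1+o_P(1))$. Comparing with their values at $u_0$ shows that these terms sum to at most $\exp\big(\sqrt s+s(u_0-u)(1+o_P(1))\big)$.

Thus $\psi\le s(-\kappa-u)_++o_P(s)$. It follows that $F_W(cs)\ge\Phi(\kappa+c)-o_P(1)$ for every fixed $c>0$.

The function $F_w$ is a marginal of a log-concave function, so it is log-concave by Prékopa's theorem [20]. Therefore

$$sF_W'(0)\ge\frac{F_W(0)}c\ln\frac{F_W(cs)}{F_W(0)}\ge\frac{\Phi(\kappa)}c\ln\frac{\Phi(\kappa+c)}{\Phi(\kappa)}-o_P(1).$$

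Letting $c\to0$ gives $sF_W'(0)\ge\varphi(\kappa)-o_P(1)$. Integrate (28), using (27) and Fatou's lemma, to obtain

$$\mathbb E\,\varepsilon(\mathsf A^1)\le\epsilon-(1+\eta-o(1))\,\varphi(\kappa)\tau_0/s .$$

On the other hand, the simplex theorem and (13) give

$$\varepsilon(\mathsf A^1)\ge\epsilon_1(E+\tau_0/k)=\epsilon-(1+o(1))\,\varphi(\kappa)\tau_0/s .$$

This is a contradiction. Since $\eta$ was arbitrary, (16) follows. ∎
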